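# Massively Parallel Correlation Clustering Below Ratio 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation clustering asks for a partition of a complete signed graph that minimizes the number of positive edges between clusters plus the number of negative edges inside clusters. We study it in the Massively Parallel Computation (MPC) model with strongly sublinear memory. Cambus, Choo, Miikonen and Uitto obtained ratio 3 in $O(\log\lambda\cdot\mathrm{poly}(\log\log n))$ rounds when the positive edges have arboricity $\lambda$. Later work reached 1.876 in $O(1)$ rounds.

For all graphs, we give a $(4/3+\varepsilon)$-approximation in $O(1)$ rounds and a $(4/3-10^{-24})$-approximation in $O(\log\log n)$ rounds. The first ratio matches the integrality gap of the cluster LP. The second also improves on the best sequential ratio, $4/3-10^{-63}$, due to Azizeddin and Kipouridis, whose analysis of the cluster LP we build on. Our main tools are a solver for sparse semidefinite programs that needs only $O(\log n)$ rounds of message passing, and two constant-round rounding algorithms.

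## 1 Introduction

In correlation clustering [5], every pair of vertices is labeled positive (similar) or negative (dissimilar). A partition *disagrees* with a positive pair that it separates and with a negative pair that it keeps together. The goal is to minimize the number of disagreements.

CCMU [10] simulated the 3-approximate PIVOT algorithm of Ailon, Charikar and Newman [1] on graphs of arboricity $\lambda$. Their algorithm takes $O(\log\lambda\cdot\log^3\log n)$ MPC rounds, or $O(\log\lambda\cdot\log\log n)$ rounds with extra total memory. CLPTYZ [16] later obtained ratio 1.876 in $O(1)$ rounds on all graphs.

Sequential algorithms have gone further by rounding the *cluster LP* [11]. Recently, Azizeddin and Kipouridis [4] proved that its integrality gap is exactly $4/3$, and used a semidefinite program (SDP) to reach $4/3-10^{-63}$. Their algorithm solves a global SDP and runs a local search over the whole instance before each pivot. We show that this quality of approximation can be reached, and slightly exceeded, within the round complexity of [10].

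### 1.1 Computational model

The input consists of $n$ vertices and $m$ positive edges, spread over machines with $S=\widetilde O(n^\delta)$ memory each, where $\delta\in(0,1)$ is any constant. In a round, each machine computes locally and then sends and receives $O(S)$ words. Sorting, broadcasting and aggregation by keys take $O(1)$ rounds [20]. As in [10], we distinguish two bounds on the total memory.

- **Model 1.** The total memory is $\widetilde O(m+n)$.
- **Model 2.** The total memory is $\widetilde O(m+n^{1+\delta})$.

### 1.2 Our contributions

**Theorem 1.** *Fix constants $\delta\in(0,1)$ and $\varepsilon>0$. For every complete signed graph, one can compute with high probability*

1. *a $(4/3+\varepsilon)$-approximate correlation clustering in $O(1)$ rounds in Model 1;*
2. *a $(4/3-10^{-24})$-approximate correlation clustering in $O(\log\log n)$ rounds in Model 2.*

*All machines run in polynomial time.*

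| Work | Ratio | Rounds |
|---|---|---|
| CCMU [10], Model 2 | $3$ | $O(\log\lambda\cdot\log\log n)$ |
| BCMT [7] | $3+\varepsilon$ | $O(1)$ |
| CLPTYZ [16] | $1.876$ | $O(1)$ |
| García-Soriano and Schohn [18] | $1.3865+\varepsilon$ | sequential |
| Azizeddin and Kipouridis [4] | $4/3-10^{-63}$ | sequential |
| **Theorem 1(1)** | $4/3+\varepsilon$ | $O(1)$ |
| **Theorem 1(2)** | $4/3-10^{-24}$ | $O(\log\log n)$ |

No guarantee measured against the cluster LP can be below $4/3$, so the second part crosses a barrier, although by a tiny margin. The hidden constants are enormous.

Both parts use inequalities from the preprint [4], stated below as Fact 6. Their proof in [4] is partly computer-assisted, and we have not re-verified it. We prove our own SDP rounding theorem and do not use theirs.

### 1.3 Outline and notation

#### 1.3.1 Outline

Section 2 describes the ideas. Section 3 gives the SDP solver, Section 4 the structural results, and Section 5 the roundings and the proof of Theorem 1. Section 6 lists open questions. Appendix A contains the deferred proofs.

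#### 1.3.2 Notation

We identify an instance with its graph $G=(V,E)$ of positive edges. Edges, neighbors, degrees $d(v)$ and distances refer to this graph, and $\mathrm{opt}(G)$ is the optimum cost. We write $e^-(S)$ for the number of negative pairs in $S$, and $e^+(S,S')$ for the number of edges between $S$ and $S'$.

A clustering is *dense* if every vertex is adjacent to at least half of the other members of its cluster. Splitting off a violating vertex lowers the cost, so optimum clusterings are dense. In a dense clustering, the cluster of $v$ has at most $2d(v)+1$ vertices and induces a graph of diameter at most 2.

A *cover* of $W\subseteq V$ is a solution of the cluster LP on $W$. It gives weights $z_S\ge0$ to the nonempty sets $S\subseteq W$ so that $\sum_{S\ni u}z_S=1$ for all $u\in W$. Let $y_{uv}$ and $y_{uvw}$ be the total weight of the sets containing the listed vertices, and let $x_{uv}=1-y_{uv}$. Summing over pairs in $W$, put
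$$\mathrm{obj}(z)=\sum_{e\in E}x_e+\sum_{e\notin E}y_e,\qquad D(z)=\sum_{e\in E}x_e\left(x_e-\tfrac12\right)^2+\sum_{e\notin E}y_e .$$
Equivalently, $\mathrm{obj}(z)=\sum_S z_S\,(e^-(S)+\frac12e^+(S,W\setminus S))$. We write $\mathrm{obj}_K(z)$ for the contribution of the pairs inside $K$. *Restricting* a cover to a subset intersects all its sets with that subset.

### 1.4 Further related work

CLMNPT [14] gave the first constant approximation in $O(1)$ MPC rounds. Dalirrooyfard, Makarychev and Mitrović [17] obtained $3+\varepsilon$ in $O(\log(1/\varepsilon))$ rounds. Cao, Huang and Su [13] obtained $2.4+\varepsilon$ in polylogarithmically many rounds.

CCLLNV [11] introduced the cluster LP, rounded it within 1.485 (the corrected value), and showed that its gap is at least $4/3$. CCLLLNTVYZ [12] solved it in $O(1)$ MPC rounds. Combining that solver with a parallel version of the rounding in [18] would give $1.3865+\varepsilon$.

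## 2 Techniques

### 2.1 Local algorithms in MPC

CCMU reduce the maximum degree to $O(\lambda)$. We begin by reducing it to a constant (Theorem 5). We then work on graphs with $N=O(n)$ vertices and maximum degree $\Delta=O(1)$, where an additive error $\eta N$ is acceptable for a small constant $\eta$. We may assume that $n$ exceeds any given constant.

In a *local algorithm* on such a graph, each vertex holds a state of $\mathrm{polylog}\,n$ bits, including its private and shared random bits. In each round it updates its state from those of its neighbors. Real numbers are kept to $\mathrm{polylog}\,n$ bits, and the resulting errors are absorbed by the terms $\eta N$. The following simulation is standard and is also used in [10].

**Lemma 2.** *A local algorithm with $O(1)$ rounds runs in $O(1)$ rounds in Model 1. One with $O(\log n)$ rounds runs in $O(\log\log n)$ rounds in Model 2.*

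*Proof.* The first claim is immediate. For the second, choose $r=\Theta(\log n)$ so that balls of radius $r$ have at most $n^{\delta/2}$ vertices. By graph exponentiation [23], all vertices learn these balls in $O(\log r)$ rounds. A vertex that receives the states in its ball can advance by $r$ rounds. Repeat this $O(1)$ times. ∎

### 2.2 Semidefinite programs on bounded degree graphs

Matrix multiplicative weights [3] applies about $\log n$ matrix exponentials in sequence, which is too deep for Lemma 2. We instead use $O(1)$ Frank–Wolfe steps (compare Hazan [21]). Each step runs a single power iteration and switches off a coordinate once it has accumulated enough mass. The iteration matrices do not commute. However, their supports are nested, so the Rayleigh quotient is monotone when the product is read backwards.

### 2.3 Rounding in constantly many rounds

The pivot analysis of [4] shows that an average pivot pays for itself if no vertex can improve a certain potential. A constant-round algorithm cannot ensure this hypothesis. We use two gadgets, only in the analysis, to make the statement robust: in *every* state, a constant fraction of the vertices can improve the potential or remove a nearly affordable cluster.

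This yields ratio $4/3$, and a better ratio unless $z$ is nearly half-integral. For that case we use the sign vectors and wide triangles of [4]. We add constraints under which small sets can be solved optimally at their LP cost, and cut off such sets while their boundary is small. A hyperplane rounding and one round of min-wise hashing [9] handle the rest. This replaces the reference vertices of [4].

## 3 Semidefinite programs on bounded degree graphs

A *local program* has the form
$$\min\ c(X)=\sum_{i\in I}c_iX_{ii}\quad\text{subject to}\quad a_j(X)\le0\ \ \forall j,\qquad X\succeq0,\qquad X_{ii}\le1\ \ \forall i .$$
Each vertex hosts between 1 and $O(1)$ indices $i\in I$, and $O(1)$ constraints. We require $0\le c_i=O(1)$. Each $a_j$ is affine with bounded coefficients and involves only indices hosted within distance $O(1)$ of its own host.

**Theorem 3.** *Let $X^*$ be a feasible solution of a local program and let $\eta\in(0,1)$ be constant. With high probability, an $O(\log n)$-round local algorithm finds vectors whose Gram matrix $X$ satisfies $c(X)\le c(X^*)+\eta N$, and $a_j(X)\le\eta$ for all but $\eta N$ constraints. If the $a_j$ involve only diagonal entries, $O(1)$ rounds suffice.*

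We first treat a linear objective, allowing a larger diagonal.

**Lemma 4.** *Let $\varepsilon\in(0,1)$ be constant. Let $A$ be a symmetric $I\times I$ matrix with absolute row sums at most 1, whose nonzero entries join indices hosted at distance $O(1)$. With high probability, an $O(\log n)$-round local algorithm finds vectors of dimension $O(\log^2n)$ whose Gram matrix $Y$ satisfies $Y_{ii}\le768/\varepsilon^2$ and*
$$\langle A,Y\rangle\ge\langle A,X^*\rangle-2\varepsilon|I|\quad\text{for all }X^*\succeq0\text{ with diagonal at most }1 .$$

*Proof.* **Algorithm.** Let $h=\varepsilon/5$ and $M=\mathrm{Id}+h(A-\frac\varepsilon2\mathrm{Id})\succeq0$. Let $T=\Theta(\varepsilon^{-2}\log n)$ be large enough. We define sets $I=I_0\supseteq I_1\supseteq\cdots$, with coordinate projections $P_t$, and matrices
$$Q_0=\mathrm{Id}/n,\qquad Q_{t+1}=P_{t+1}MQ_t .$$
Take independent Johnson–Lindenstrauss matrices $\Pi_0,\dots,\Pi_T$ [22] with independent entries and $O(\varepsilon^{-2}\log n)$ columns. Let $q_t(i)$ and $\tilde q_t(i)$ be row $i$ of $Q_t$ and of $Q_t\Pi_t$. Set
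$$I_{t+1}=\Big\{i:\sum_{t'\le t}\|\tilde q_{t'}(i)\|^2<1\Big\}.$$
At time $t$, the host of $i$ stores row $i$ of $Q_t\Pi_{t'}$ for every $t'$, as well as its earlier vectors $\tilde q$. One step therefore takes $O(1)$ local rounds.

Let $Z=\sum_{t\le T}Q_tQ_t^\top$, and let $\tilde Z$ be the Gram matrix of the concatenations $(\tilde q_0(i),\dots,\tilde q_T(i))$. The output is $Y=(128/\varepsilon^2)\tilde Z$.

**Accuracy.** The matrix $Q_t$ depends only on $\Pi_0,\dots,\Pi_{t-1}$, so it is independent of $\Pi_t$. Hence, with high probability, for all $t,i,k$,
$$|\langle\tilde q_t(i),\tilde q_t(k)\rangle-\langle q_t(i),q_t(k)\rangle|\le\tfrac\varepsilon{16}\left(\|q_t(i)\|^2+\|q_t(k)\|^2\right).\tag{1}$$

**Diagonal.** If $i\in I_{t+1}$, then $\|q_t(i)\|\le1.1$ by (1), so $\|q_{t+1}(i)\|\le1.1+h\max_k\|q_t(k)\|$. All other rows of $Q_{t+1}$ vanish. By induction, all rows have norm at most 2. Thus $\tilde Z_{ii}\le1+4\cdot\frac98\le6$.

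**Value.** Since $\|A-\frac\varepsilon2\mathrm{Id}\|\le\frac32$ and $\frac94h^2\le\frac{h\varepsilon}2$,
$$\|Q_{t+1}\|_F^2\le\|MQ_t\|_F^2\le\left(1-\tfrac{h\varepsilon}2\right)\|Q_t\|_F^2+2h\langle A,Q_tQ_t^\top\rangle .$$
Summing over $t\le T$ gives $\langle A,Z\rangle\ge\frac\varepsilon4\operatorname{tr}Z-|I|/(2hn^2)$. By (1),
$$\langle A,\tilde Z\rangle\ge\tfrac\varepsilon8\operatorname{tr}Z-o(|I|).\tag{2}$$
This proves the lemma if $\langle A,X^*\rangle\le\varepsilon|I|$, so assume the opposite.

We claim that $|I\setminus I_T|\ge\varepsilon|I|/8$. Suppose not. The entries of $X^*$ lie in $[-1,1]$, so $\langle A,P_TX^*P_T\rangle\ge\frac34\varepsilon|I|$. As $\operatorname{tr}X^*\le|I|$, some unit vector $u_T$ supported on $I_T$ has $u_T^\top Au_T\ge\frac34\varepsilon$. Therefore $u_T^\top Mu_T\ge\rho:=1+h\varepsilon/4$.

Going backwards, define $u_t=P_tMu_{t+1}$. Since $u_{t+1}$ is supported on $I_{t+1}\subseteq I_t$, we have $u_t=M_tu_{t+1}$ with $M_t=P_tMP_t\succeq0$. By Cauchy–Schwarz, the sequence $k\mapsto u_{t+1}^\top M_t^ku_{t+1}$ is log-convex. Hence
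$$\frac{u_t^\top Mu_t}{\|u_t\|^2}=\frac{u_{t+1}^\top M_t^3u_{t+1}}{u_{t+1}^\top M_t^2u_{t+1}}\ge\frac{u_{t+1}^\top Mu_{t+1}}{\|u_{t+1}\|^2}.$$
All these quotients are thus at least $\rho$, which gives $\|u_t\|\ge\rho\|u_{t+1}\|$. Now $Q_T^\top u_T=u_0/n$, so $\rho^T/n\le\|Q_T\|_F\le2\sqrt{|I|}$. This contradicts the choice of $T$ and proves the claim.

Every $i\notin I_T$ has $Z_{ii}\ge\frac12$ by (1), so $\operatorname{tr}Z\ge\varepsilon|I|/16$. By (2), $\langle A,Y\rangle\ge|I|-o(|I|)$. This suffices because $\langle A,X^*\rangle\le|I|$. ∎

*Proof of Theorem 3.* Let $\psi(t)$ equal $0$ for $t\le0$, $t^2$ on $[0,1]$, and $2t-1$ for $t\ge1$. For a constant $\Lambda\ge1$, put
$$F(X)=c(X)+\Lambda\sum_j\psi(a_j(X)).$$
This function is convex. Its gradient is computable in $O(1)$ rounds and has absolute row sums at most some $L=O(\Lambda)$, uniformly in $X$.

Start from $X_0=0$. Apply Lemma 4 to $-\nabla F(X_t)/L$ to obtain $Y_t$, and set $X_{t+1}=(1-\gamma)X_t+\gamma Y_t$ by concatenating scaled vectors. All entries stay bounded by $R=768/\varepsilon^2$. Since $F$ is convex and $\psi'$ is 2-Lipschitz,
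$$F(X_{t+1})-F(X^*)\le(1-\gamma)(F(X_t)-F(X^*))+O(\gamma\varepsilon+\gamma^2R^2)\Lambda N .$$
Choose first $\varepsilon$ and then $\gamma$ small in terms of $\eta$ and $\Lambda$. As $F(0)=O(\Lambda N)$, after $O(1)$ steps we have $F(X)\le c(X^*)+\eta N$.

This bounds $c(X)$. It also shows that only $O(N/(\Lambda\eta^2))$ constraints exceed $\eta$, which is at most $\eta N$ for large $\Lambda$.

In the diagonal case, replace Lemma 4 by the diagonal 0/1 matrix that has ones where the gradient is negative. ∎

## 4 Structural properties for correlation clustering

### 4.1 Reduction to constant degree

**Theorem 5.** *For every $\varepsilon>0$ there are constants $\Delta$ and $\eta>0$ such that the following holds for all $\alpha\in[1,2]$. In $O(1)$ rounds of Model 1, one can compute random graphs $H_1,\dots,H_k$ of maximum degree at most $\Delta$, with $O(n)$ vertices in total. Suppose each $H_j$ is then clustered with conditional expected cost at most $\alpha\,\mathrm{opt}(H_j)+\eta|V(H_j)|$. Then $O(1)$ further rounds give a clustering of $G$ with expected cost at most $(\alpha+\varepsilon)\mathrm{opt}(G)$.*

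*Proof sketch.* We set aside near-cliques, so that $O(\mathrm{opt})$ edges remain. We split the other vertices by degree and sample each class at a rate inverse to its degrees. Each vertex then chooses its best response to a small labeled subsample. Appendix A gives the full proof. ∎

### 4.2 Many vertices can make progress

We use the following results of Azizeddin and Kipouridis. They define functions $b^+,b^-:[0,1]\to[0,2]$ [4, (3.2)]. Given a cover $z$ of $W$, a pair $e$ has *budget* $b_e=b^\pm(x_e)$, according to its sign. Let $\Phi(z)$ be the total budget. The *surplus* of $C\subseteq W$ is
$$\mathrm{sur}(C)=\sum_{e\subseteq W,\ e\cap C\ne\emptyset}b_e-e^-(C)-e^+(C,W\setminus C).$$
Call $z$ *stable* if, for every $u\in W$, no cover with the same restriction to $W\setminus\{u\}$ has smaller $\Phi$.

**Fact 6** ([4]). *The following hold for every instance and every cover $z$.*

*(a) We have $b^+(0)=b^-(1)=0$, $\frac34<(b^+)'<3$ and $-3<(b^-)'<0$ on $[0,1]$. Both derivatives are 6-Lipschitz.*

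*(b) Let each set $S$ arrive as a Poisson process of rate $z_S$ until time $\frac23\ln\frac{16}7$. On arrival, its unclustered vertices form a cluster. Let $z'$ be the restriction of $z$ to the vertices left over. The number of disagreements on pairs with a clustered endpoint, plus $\Phi(z')$, has expectation at most $\frac43\mathrm{obj}(z)-10^{-4}D(z)$.*

*(c) If $z$ is stable, there are random sets $C_w\ni w$ with $\sum_{w\in W}\mathbb E\,\mathrm{sur}(C_w)\ge0$. Every other member $u$ of $C_w$ is a neighbor of $w$ or has $y_{uw}>0$.*

Part (a) is (3.2) and Lemma 3.2 of [4], and part (b) is their Lemma 4.2.

Part (c) is the case $R=0$ of their pivot inequality [4, Sections 2.1 and 4]. That inequality bounds the sum in (c) from below by $-|W|R$, where $R$ is the total gain of the "node moves" made before pivoting. Moves of $u$ preserve the restriction to $W\setminus\{u\}$, and their gain is at most the decrease in $\Phi$. So no move is made on a stable cover. Their rule includes a non-neighbor with $y_{uw}=0$ with a fixed probability. Applying the inequality to a single negative pair shows that this probability is zero.

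Now let $G$ have maximum degree $\Delta=O(1)$. Put $c_0=\min(-(b^-)')>0$ and $s=\lceil1+\Delta+3\Delta/c_0\rceil\ge2\Delta+1$. Fix a constant integer $q\ge16s$.

A *$q$-cover* of $W$ is a list $\mathcal A$ of subsets of $W$, each of weight $1/q$, in which every vertex of $W$ occurs exactly $q$ times. Repetitions are allowed. Each set has at most $s$ vertices, at pairwise distance less than $s$ in $G$. The $q$-cover is *connected* if all its sets induce connected graphs. Splitting sets into components does not increase $\Phi$, since it only increases $x$ on negative pairs.

A *placement* of $u$ is a vector $\mu\in[0,1]^{\mathcal A}$ with $\sum_A\mu_A\le q$. It means that $u$ belongs to a $\mu_A$ fraction of $A$ and spends its remaining weight alone. Placements describe all covers with the same restriction to $W\setminus\{u\}$. The budget of the pairs at $u$ becomes
$$\varphi_u(\mu)=\sum_{v\ne u}b^{\pm}\Big(1-\frac1q\sum_{A\ni v}\mu_A\Big).$$
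If $A\setminus\{u\}$ contains $k$ neighbors and $k'$ non-neighbors of $u$, then Fact 6(a) gives
$$-3k+c_0k'\ \le\ q\,\frac{\partial\varphi_u}{\partial\mu_A}\ \le\ -\tfrac34k+3k'.\tag{3}$$

Let $\mu^0$ be the current placement of $u$, and let $\eta\in(0,1)$.

- The vertex $u$ is *settled* if $\mu^0$ minimizes $\varphi_u$ among the 0/1 placements.
- It is *ready* if some nonempty $C\subseteq W$ within distance $s$ of $u$ has $\mathrm{sur}(C)\ge-\eta$.

**Lemma 7.** *In every connected $q$-cover of $W$, at least $\Omega(\eta|W|)$ vertices are unsettled or ready. The hidden constant depends only on $\Delta$ and $q$.*

*Proof.* We modify $G[W]$ and its cover until Fact 6(c) applies. For a placement $\mu$ of $u$, let $\tau(\mu)=\frac1q\sum_{A\ni u}(1-\mu_A)$. Note that $\|\mu-\mu^0\|_1\le2q\,\tau(\mu)$.

**Step 1: fractional placements.** We show that a settled vertex $u$ satisfies
$$\varphi_u(\mu)\ge\varphi_u(\mu^0)-\tfrac38\tau(\mu)\quad\text{for all placements }\mu.\tag{4}$$
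Dependent rounding [25] gives a random 0/1 vector $\hat\mu$ with mean $\mu$, sum at most $q$, and pairwise nonpositive covariances. Since the derivatives of $b^\pm$ are 6-Lipschitz,
$$\varphi_u(\mu^0)\le\mathbb E\,\varphi_u(\hat\mu)\le\varphi_u(\mu)+\frac3{q^2}\sum_A|A|\,\mu_A(1-\mu_A)\le\varphi_u(\mu)+\frac{6s}q\tau(\mu).$$
The last step uses $\mu_A(1-\mu_A)\le|\mu_A-\mu_A^0|$. As $q\ge16s$, (4) follows.

**Step 2: pinning the unsettled vertices.** Choose a constant $L$ with $\frac34(L-1)\ge6s$ and $c_0(L-1)\ge3s$. For each list entry $A$ that contains an unsettled vertex, add a new grid $[L]^q$. Two of its points are adjacent if they lie on a common axis-parallel line. Choose one line, join all its points to all of $A$, and add them to $A$. Append the other lines to the list. All remaining new pairs are negative, and every vertex still occurs $q$ times.

Call the lines and the enlarged sets *big*, and the other sets *small*. For every vertex $u$, old or new, (3) gives the following.

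- If $A\ni u$ is big, then $k\ge L-1$ and $k'\le s$. So $q\,\partial\varphi_u/\partial\mu_A\le-3s$.
- If $A\not\ni u$ is big, then $k\le s$ and $k'\ge L-1$. So $\partial\varphi_u/\partial\mu_A\ge0$.
- If $A$ is small, then $|q\,\partial\varphi_u/\partial\mu_A|\le3s$.

We claim that (4) now holds for all vertices. Given $\mu$, first set $\mu_A=0$ for the big sets not containing $u$. Then raise $\mu_A$ to 1 for the big sets containing $u$. Keep the sum at most $q$ by lowering coordinates of small sets not containing $u$, by at most the amount raised. Neither $\varphi_u$ nor $\tau$ increases.

The resulting $\mu'$ agrees with $\mu^0$ on all big sets. If $u$ is new or was unsettled, all its $q$ sets are big, so $\mu'=\mu^0$. Otherwise, $\varphi_u(\mu')-\varphi_u(\mu^0)$ is the same as in the original instance, because small sets contain no new vertices. Step 1 then applies.

**Step 3: doubling.** Replace every vertex by two adjacent twins, which inherit its signs and its sets. If one twin of $u$ takes the placement $\mu$, the budget of its pairs is
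$$2\varphi_u(\mu)+b^+(\tau(\mu))\ge2\varphi_u(\mu^0)-\tfrac34\tau(\mu)+\tfrac34\tau(\mu)=2\varphi_u(\mu^0).$$
So the doubled cover is stable, and Fact 6(c) applies to it.

**Step 4: counting.** Let $a$ be the number of vertices that are unsettled or ready. Call $w\in W$ *quiet* if it is not ready and no unsettled vertex lies within distance $2s$. All but $O(a)$ vertices of the doubled instance are twins of quiet vertices. Degrees and set sizes are bounded, so every set in Fact 6(c) has surplus $O(1)$.

Let $\tilde C$ be an outcome of the random set of a twin of a quiet vertex $w$. It consists of twins of old vertices within distance $s$ of $w$. None of these lies in a big set, so their pairs with grid points contribute nothing.

Choose one twin of each old vertex independently and uniformly. Let $C$ contain the vertices whose chosen twin is in $\tilde C$. Surplus is a sum over pairs, and a pair of twins has budget 0. Hence $\mathrm{sur}(\tilde C)\le4\,\mathbb E\,\mathrm{sur}(C)$.

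The set $C$ is nonempty with probability at least $\frac12$, and $w$ is not ready. Therefore $\mathrm{sur}(\tilde C)\le-2\eta$. Fact 6(c) now gives $0\le O(a)-4\eta(|W|-O(a))$, as required. ∎

## 5 Minimizing disagreements

Until Section 5.4, $G$ has $N=O(n)$ vertices and constant maximum degree $\Delta$. Let $\eta>0$ be any constant, and put $\theta=10^{-7}$.

### 5.1 The relaxation

Conditions (R1) and (R2) below come from the sign SDP of [4]. We add (R3).

**Lemma 8.** *For a suitable constant $q\ge16s$, an $O(\log n)$-round local algorithm finds $W\subseteq V$, a $q$-cover $z$ of $W$, and unit vectors $\mathbf v_e$ for the edges of $G[W]$, with*
$$\mathbb E[\mathrm{obj}(z)+\Delta|V\setminus W|]\le\mathrm{opt}(G)+\eta N,$$
*such that the following hold inside $W$.*

- **(R1)** *For distinct edges $uv,uw$, the product $\langle\mathbf v_{uv},\mathbf v_{uw}\rangle$ is within $\theta$ of $1-2(y_{uv}+y_{uw}-2y_{uvw})$.*
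- **(R2)** *For every triangle $uvw$ of edges, $y_{uv}+y_{uw}+y_{vw}-2y_{uvw}\le1+\theta$.*
- **(R3)** *For every set $K$ within distance 2 of a vertex, $\mathrm{opt}(G[K])\le\mathrm{obj}_K(z)+\theta$.*

*Without the vectors and (R1)–(R3), $O(1)$ rounds suffice.*

*Proof.* Use one index for each edge, and one for each connected set $S$ with $|S|\le2\Delta+1$. Read $X_{SS}$ as $z_S$ and $X_{ef}$ as $\langle\mathbf v_e,\mathbf v_f\rangle$. Minimize
$$\sum_Sz_S\left(e^-(S)+\tfrac12e^+(S,V\setminus S)\right)$$
subject to $\sum_{S\ni u}z_S=1$, $X_{ee}=1$, and (R1)–(R3) with $\theta$ replaced by 0.

This is a local program. An optimum clustering gives a feasible solution of value $\mathrm{opt}(G)$: let $z$ indicate its clusters, and let $\mathbf v_e$ be $+1$ for uncut edges and $-1$ for cut edges.

Apply Theorem 3 with accuracy $\eta'$. Each constraint names $O(1)$ vertices, namely a vertex, an edge, a triple or a set $K$. Obtain $W$ by deleting the vertices named by constraints that are violated by more than $\eta'$.

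For each $S$ meeting $W$, take $\lfloor qz_S/(1+\eta')\rfloor$ copies of $S\cap W$. Fill up with singletons and normalize the vectors. Each relevant $y$-value and inner product changes by $O(\eta'+1/q)$, and each vertex receives that much singleton weight. These constants depend only on $\Delta$.

Hence (R1)–(R3) hold for small $\eta'$ and large $q$. With high probability, $\mathrm{obj}(z)+\Delta|V\setminus W|\le\mathrm{opt}(G)+O(\eta'+1/q)N$, and this quantity is always $O(N)$. Without the vectors, the program is diagonal. ∎

Both roundings use *parallel steps*. Some vertices are *active*. Each of them draws a random priority and acts if it beats all other active vertices within distance $10s$. Thus each active vertex acts with probability $\Omega(1)$. An action reads and changes data only within distance $3s$, so simultaneous actions have the same effect as consecutive ones.

### 5.2 Reaching 4/3

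**Lemma 9.** *Given a $q$-cover $z$ of $W$, an $O(1)$-round local algorithm clusters $G[W]$ with expected cost at most $\frac43\mathrm{obj}(z)-10^{-4}D(z)+2\eta N$.*

*Proof.* First run the process of Fact 6(b). This is local, as each vertex joins the earliest of its sets to arrive. Let $W$ now denote the remaining vertices. Restrict the cover to $W$ and split its sets into components.

Then repeat parallel steps in which the unsettled and the ready vertices are active. They act as follows.

- An unsettled vertex switches to its best 0/1 placement.
- A settled, ready vertex outputs a set $C$ witnessing its readiness as a cluster, and removes $C$ from $W$.

After each action, split the changed sets into components.

By (3), a best placement shares a set with other vertices only if it has a neighbor there and at most $3\Delta/c_0$ non-neighbors. So it can be found locally, and sets keep size at most $s$. The resulting decrease in $\varphi_u$ takes finitely many possible values. It is therefore at least some constant $\kappa=\kappa(\Delta,q)>0$.

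The potential $\Psi=|W|+\Phi/\kappa$ is $O(|W|)$ and drops by at least 1 per action. By Lemma 7, each step shrinks $\mathbb E\Psi$ by a constant factor. After $O(1)$ steps, $\mathbb E|W|\le\eta N/\Delta$, and we output the remaining vertices as singletons.

Each removed cluster costs at most $\eta$ more than the budget it releases, and $\Phi$ never increases. So the expected cost after the Poisson process is at most $\Phi(z')+2\eta N$. Fact 6(b) completes the proof. ∎

### 5.3 Going below 4/3

Consider the output of Lemma 8. Following [4], call a pair

- *short* if it is an edge with $x\le\theta$;
- *middle* if it is an edge with $|x-\frac12|\le\theta$;
- *far* if it is negative with $y\le\theta$;
- *bad* otherwise.

Every bad pair contributes at least $\theta^2/3$ to $D(z)$.

A triangle $T=\{a,b,c\}$ of middle edges is *wide* if $y_{abc}<\frac12-8\theta$. Let $Z_T$ be the set of vertices that form a bad pair with some vertex of $T$. Let $K_T\supseteq T$ be the set of vertices outside $Z_T$ that have a short or middle edge to $T$.

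The next lemma is a quantitative form of an observation in [4, Section 2.2]. It also holds after restricting to any subset of $W$.

**Lemma 10.** *Let $T$ be wide. Every vertex of $K_T$ is far from at most one vertex of $T$. Every short or middle edge leaving $K_T$ ends in $Z_T$.*

*Proof.* Let $J_u$ be the family of sets containing $u$; it has weight 1. We use the following union bound. If $J$ has weight at most $\frac12+\theta$, and each of $k$ families meets $J$ in weight at least $\frac12-2\theta$, then their common part within $J$ has weight at least $\frac12-(3k-1)\theta$.

Both claims are clear for vertices of $T$, so let $u\in K_T\setminus T$. Suppose $u$ is far from $b$ and $c$. Then $y_{ua}\ge\frac12-\theta$. Applying the bound to $J=J_a\setminus J_u$ and the families $J_b,J_c$ gives $y_{abc}\ge\frac12-5\theta$, a contradiction.

Next suppose $uv$ is short or middle and $v\notin K_T\cup Z_T$. Then $v$ is far from all of $T$. Put $J=J_u\setminus J_v$, which has weight at most $\frac12+\theta$. For each $t\in T$ that is not far from $u$, the family $J_t$ meets $J$ in weight at least $\frac12-2\theta$.

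If this applies to all three vertices, then $y_{abc}\ge\frac12-8\theta$, a contradiction. Otherwise $u$ is far from exactly one of them, say $c$. Then $J_a\cap J_b\cap J$ has weight at least $\frac12-5\theta$, so
$$y_{abc}\le y_{ab}-\left(\tfrac12-5\theta\right)+y_{uc}\le7\theta .$$
But (R2) gives $y_{abc}\ge\frac14-2\theta$. ∎

**Lemma 11.** *Given the output of Lemma 8, an $O(1)$-round local algorithm clusters $G[W]$ with expected cost at most $\frac54\mathrm{obj}(z)+5\cdot10^{18}D(z)+\eta N$.*

*Proof.* **Stage 1: removing loose sets.** Let $m(K)$ count the middle edges inside $K$. A set $K$ of remaining vertices is *loose* if $m(K)\ge1$ and at most $m(K)/10$ short or middle edges join it to other remaining vertices.

A remaining vertex is active if a loose set lies within distance 2 of it. Its action is to remove such a set $K$ and cluster it optimally. By (R3), apart from bad edges leaving $K$, this costs at most
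$$\mathrm{obj}_K(z)+\theta+m(K)/10\le\tfrac54\mathrm{obj}_K(z).$$

There are at most $N$ actions, so the expected numbers of active vertices, summed over all parallel steps, total $O(N)$. Stop after a number of steps drawn uniformly from a large constant range. The expected number of active vertices is then an arbitrarily small constant multiple of $N$.

From now on, all notions refer to the remaining vertices. Let $M$ and $B$ be their numbers of middle and bad pairs.

**Stage 2: hyperplane and hashing.** Draw a shared standard Gaussian vector $\mathbf g$. Let $H$ consist of the short edges and the middle edges $e$ with $\langle\mathbf g,\mathbf v_e\rangle>0$. Write $N_u$ for the closed neighborhood of $u$ in $H$, and $h_u$ for the number of middle or bad pairs at $u$.

Each vertex $u$ draws a public exponential clock of rate 1 and a private one of rate $h_u/40$. It finds the earliest clock among its private one and the public clocks of $N_u$. If this is the private clock, $u$ becomes a singleton. Vertices that find the same public clock form a cluster.

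Given $H$, the vertices $u,v$ are together with probability
$$\frac{|N_u\cap N_v|}{r_{uv}},\qquad\text{where }r_{uv}=|N_u\cup N_v|+\frac{h_u+h_v}{40}.$$
Let $\Gamma_u$ consist of $u$ and all vertices not far from $u$. Since $H$ contains all short edges, $r_{uv}\ge|\Gamma_u\cup\Gamma_v|/40$.

Let $uv,uw$ be middle edges, and put $p=1/2000>\arccos(1-37\theta)/(2\pi)$. Condition (R1) has two consequences.

- If $vw$ is short, or it is middle and $uvw$ is not wide, then $y_{uv}+y_{uw}-2y_{uvw}\le18\theta$. The inner product is at least $1-37\theta$, so $\Pr[uv\in H,\ uw\notin H]\le p$.
- If $vw$ is far, then $y_{uv}+y_{uw}-2y_{uvw}\ge1-4\theta$. The inner product is at most $-1+9\theta$, so $\Pr[uv,uw\in H]\le p$.

We bound the expected cost by type of pair.

*Edges outside $H$ and bad negative pairs.* These cost at most $M/2+B$.

*Far pairs.* By the triangle inequality for $x$, a common $H$-neighbor $w$ of a far pair $uv$ has middle edges to both. Suppose $w$ has $k$ middle neighbors. No three of them are pairwise far, since $3(\frac12-\theta)-3\theta>1$. By Mantel's theorem, they span at most $k^2/4$ far pairs. For each such pair $uv$, all $k$ neighbors lie in $\Gamma_u\cup\Gamma_v$. So $w$ contributes at most $10pk$, and the total is at most $20pM$.

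*Edges of $H$.* The edge $uv$ is cut with probability $(|N_u\triangle N_v|+(h_u+h_v)/40)/r_{uv}$. Since $r_{uv}\ge|N_u|,|N_v|$, the terms involving $h$ sum to at most $\sum_uh_u/40=(M+B)/20$.

The rest is the sum of $1/r_{uv}$ over ordered triples $(u,v,w)$ of distinct vertices with $uv,uw\in H$ and $vw\notin H$. There are three cases.

1. The pair $vw$ is bad. For fixed $(v,w)$, summing over $u\in N_v$ gives at most 1. The total is at most $2B$.

2. The pair $vw$ is not bad and the triangle is not wide. By the triangle inequality, the triangle has at least two middle edges. By the two consequences above, the triple occurs with probability at most $p$. If $uv$ is middle, fix $(u,v)$ and sum over $w\in\Gamma_u$ to get at most $40p$. If $uv$ is short, then $uw$ is middle; fix $(u,w)$ and sum over the short neighbors $v$ to get at most $p$. The total is at most $82pM$.

3. The triangle $T$ is wide. Its six orderings contribute at most
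$$\mathrm{wt}(T)=80\sum_{uv\subset T}\frac1{|\Gamma_u\cup\Gamma_v|}\le\frac{240}{|K_T|},$$
where the inequality follows from the first part of Lemma 10.

To sum the third case, let $B_a$ be the number of bad pairs at $a$. Assign each wide triangle to a vertex $a$ of it with largest $B_a$. An active vertex receives weight $O(1)$, so active vertices receive at most $\eta N$ in expectation.

Let $a$ be inactive. Among the triangles assigned to it, choose $T_0$ with $|K_{T_0}|$ smallest. Then $|Z_{T_0}|\le3B_a$. The set $K_{T_0}$ lies within distance 2 of $a$, so it is not loose. Lemma 10 therefore gives
$$m(K_{T_0})\le10\,|K_{T_0}|\,|Z_{T_0}|\le30B_a|K_{T_0}|.$$

Every triangle $abc$ assigned to $a$ has $b,c\in K_{T_0}\cup Z_{T_0}$. Those with $b,c\in K_{T_0}$ have total weight at most $m(K_{T_0})\cdot240/|K_{T_0}|\le7200B_a$. For a fixed $b\in Z_{T_0}$, the third vertex lies in $\Gamma_a\cap\Gamma_b$, and each triangle has weight at most $240/|\Gamma_a\cap\Gamma_b|$. These triangles add at most $240|Z_{T_0}|\le720B_a$. Since $\sum_aB_a=2B$, inactive vertices receive at most $15840B$.

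Altogether, Stage 2 costs at most
$$\left(\tfrac12+\tfrac1{20}+102p\right)M+16000B=0.601M+16000B,$$
plus the term $\eta N$. Each middle edge contributes at least $\frac12-\theta$ to $\mathrm{obj}(z)$, and $0.601\le\frac54(\frac12-\theta)$. The two stages charge disjoint pairs, and there are at most $3\cdot10^{14}D(z)$ bad pairs in total. The lemma follows. ∎

### 5.4 Proof of Theorem 1

Apply Theorem 5, and treat all graphs $H_j$ simultaneously. Vertices outside the set $W$ of Lemma 8 become singletons, at cost at most $\Delta$ each.

For the first part, use the $O(1)$-round version of Lemma 8, followed by Lemma 9. The expected cost on $H_j$ is at most $\frac43\mathrm{opt}(H_j)+4\eta|V(H_j)|$, where $\eta$ is as small as we like.

For the second part, use Lemma 8, run both roundings, and keep the cheaper clustering of each $H_j$. Average the bounds of Lemmas 9 and 11 with weights $1-\omega$ and $\omega=1.5\cdot10^{-23}$. The coefficient of $D(z)$ is $7.5\cdot10^{-5}-(1-\omega)10^{-4}<0$. The coefficient of $\mathrm{obj}(z)$ is
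$$\alpha=\tfrac43-\tfrac\omega{12}=\tfrac43-1.25\cdot10^{-24}.$$
So the expected cost on $H_j$ is at most $\alpha\,\mathrm{opt}(H_j)+4\eta|V(H_j)|$.

Use Theorem 5 with error $\varepsilon/2$ in the first part and $10^{-25}$ in the second. The expected ratio is then below the claimed one by a positive constant. By Markov's inequality, one run achieves the claimed ratio with probability $\Omega(1)$. Perform $O(\log n)$ runs in parallel, compute their costs in $O(1)$ rounds, and return the best. Lemma 2 gives the round and memory bounds. Exhaustive search is used only on objects of constant size. ∎

## 6 Conclusions and open questions

With strongly sublinear memory, a constant number of rounds reaches the integrality gap of the cluster LP up to $\varepsilon$, and $O(\log\log n)$ rounds go below it. Three questions remain.

**Question 1.** Are $\Omega(\log\log n)$ rounds necessary for a ratio below $4/3$, assuming the one-versus-two-cycles conjecture?

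**Question 2.** Can such a ratio be reached in $\mathrm{poly}(\log\log n)$ rounds in Model 1? We need the extra memory only to simulate Lemma 4.

**Question 3.** Can the relaxation of Lemma 8 be rounded substantially below $4/3$?

## References

1. N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. JACM 2008.
2. N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. JCSS 2003.
3. S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.
4. S. Azizeddin, E. Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.
5. N. Bansal, A. Blum, S. Chawla. Correlation clustering. Machine Learning 2004.
6. B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. SODA 2011.
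7. S. Behnezhad, M. Charikar, W. Ma, L.-Y. Tan. Almost 3-approximate correlation clustering in constant rounds. FOCS 2022.
8. A. Bhaskara, S. Daruki, S. Venkatasubramanian. Sublinear algorithms for MAXCUT and correlation clustering. ICALP 2018.
9. A. Broder. On the resemblance and containment of documents. Sequences 1997.
10. M. Cambus, D. Choo, H. Miikonen, J. Uitto. Massively parallel correlation clustering in bounded arboricity graphs. DISC 2021.
11. N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the cluster LP for correlation clustering. STOC 2024.
12. N. Cao, V. Cohen-Addad, E. Lee, S. Li, D. R. Lolck, A. Newman, M. Thorup, L. Vogl, S. Yan, H. Zhang. Solving the correlation cluster LP in sublinear time. STOC 2025.
13. N. Cao, S.-E. Huang, H.-H. Su. Breaking 3-factor approximation for correlation clustering in polylogarithmic rounds. SODA 2024.
14. V. Cohen-Addad, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis, J. Tarnawski. Correlation clustering in constant many parallel rounds. ICML 2021.
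15. V. Cohen-Addad, E. Lee, S. Li, A. Newman. Handling correlated rounding error via preclustering. FOCS 2023.
16. V. Cohen-Addad, D. R. Lolck, M. Pilipczuk, M. Thorup, S. Yan, H. Zhang. Combinatorial correlation clustering. STOC 2024.
17. M. Dalirrooyfard, K. Makarychev, S. Mitrović. Pruned Pivot. ICML 2024.
18. D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP. arXiv:2607.27829.
19. O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. JACM 1998.
20. M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.
21. E. Hazan. Sparse approximate solutions to semidefinite programs. LATIN 2008.
22. W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics 1984.
23. C. Lenzen, R. Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. PODC 2010.
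24. N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
25. A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. FOCS 2001.

## A Deferred proofs

We prove Theorem 5. Constants hidden in the error bounds of this appendix are absolute.

Let $\sigma_{uv}=1$ for edges and $\sigma_{uv}=-1$ for negative pairs. Given integer *bonuses* $\pi_v\ge0$, define
$$\mathrm{val}_\pi(\mathcal C)=\sum_{uv\text{ together}}\sigma_{uv}+\sum_{v\text{ singleton}}\pi_v,\qquad\mathrm{cost}_\pi(\mathcal C)=|E|+\pi(V)-\mathrm{val}_\pi(\mathcal C).$$
Thus $\mathrm{cost}_\pi$ is the usual cost plus the bonuses of the non-singleton vertices. Let $\mathrm{opt}_\pi$ be its minimum. Making a clustering dense does not increase $\mathrm{cost}_\pi$.

### A.1 Setting aside near-cliques

The construction follows the preclustering of [11, 15]. Related treatments of cheap near-cliques appear in [12, 18].

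**Lemma 12.** *Given $\beta\in(0,\frac1{10}]$ and a clustering $\mathcal P$, one can compute in $O(1)$ rounds a set $R\subseteq V$ and bonuses on $R$ with $d_{G[R]}(v)+\pi_v\le d(v)$, such that for some $F\ge0$:*

*(a) $\sum_{v\in R}d(v)\le4\beta^{-3}\mathrm{cost}(\mathcal P)$;*

*(b) $F+\mathrm{opt}_\pi(G[R])\le\mathrm{opt}(G)+4\beta\,\mathrm{cost}(\mathcal P)$;*

*(c) any clustering $\mathcal C$ of $G[R]$ yields, in $O(1)$ rounds, a clustering of $G$ of cost at most $F+\mathrm{cost}_\pi(\mathcal C)+4\beta\,\mathrm{cost}(\mathcal P)$.*

*Proof.* Let $c(v)$ count the disagreements of $\mathcal P$ at $v$, and let $c(P)=\sum_{v\in P}c(v)$. Call a cluster $P$ *tight* if $c(P)\le\beta^3|P|^2$. Its *core* is then $P^\circ=\{v\in P:c(v)\le\beta|P|\}$. Note that $|P\setminus P^\circ|\le c(P)/(\beta|P|)\le\beta^2|P|$.

Let $R$ consist of the vertices in no core, and put
$$\pi_v=\max\Big\{0,\ \max_{P\text{ tight}}\sum_{u\in P^\circ}\sigma_{uv}\Big\}.$$
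Let $\Sigma$ be the sum of $\sigma$ over the pairs inside cores. Set $F=|E|-\Sigma-|E(G[R])|-\pi(R)$. This is nonnegative, as the subtracted terms are bounded by the sizes of three disjoint edge sets.

(a) A vertex $v\in P$ has $d(v)\le|P|+c(v)$. If $P$ is not tight, then $|P|^2<c(P)/\beta^3$. If $P$ is tight and $v\notin P^\circ$, then $|P|<c(v)/\beta$. Sum these bounds using $\sum_vc(v)=2\,\mathrm{cost}(\mathcal P)$.

(b) Fix an optimum clustering $\mathcal O$ and a tight cluster $P$. On the pairs meeting $P$, the clustering $\mathcal O$ has at most $c(P)$ disagreements, since otherwise carving out $P$ would improve it. So $\mathcal O$ and $\mathcal P$ differ on at most $2c(P)$ of these pairs. Averaging over the vertices of $P$, some $O_P\in\mathcal O$ satisfies
$$|O_P\triangle P|\le4c(P)/|P|\le\beta|P|.$$
The clusters $O_P$ are distinct, because most of $O_P$ lies in $P$.

A vertex of $P^\circ\setminus O_P$ would have at least $(1-2\beta)|P|$ disagreements, and at most $2\beta|P|$ after moving to $O_P$. Hence $P^\circ\subseteq O_P$. The set $O_P\setminus P^\circ$ therefore lies in $R$ and has at most $2c(P)/(\beta|P|)$ vertices. By tightness, a set of this size spans at most $2\beta c(P)$ pairs.

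Make these vertices singletons and keep the clusters of $\mathcal O$ other than the $O_P$. This gives a clustering of $R$ with $\mathrm{val}_\pi\ge|E|-\mathrm{opt}(G)-\Sigma-4\beta\,\mathrm{cost}(\mathcal P)$, which is (b).

(c) Make each core a cluster, and attach each singleton of $\mathcal C$ with positive bonus to its best core. A vertex outside $P$ that joins $P^\circ$ has at least $|P|/4$ edges to $P$, all counted in $c(P)$. So at most $c(P)/(\beta|P|)+4c(P)/|P|\le2c(P)/(\beta|P|)$ vertices join $P^\circ$. They span at most $2\beta c(P)$ pairs. The sum of $\sigma$ within clusters is thus at least $\Sigma+\mathrm{val}_\pi(\mathcal C)-4\beta\,\mathrm{cost}(\mathcal P)$. ∎

### A.2 Sampling one degree class

We combine the batchwise best responses of Goldreich, Goldwasser and Ron [19] with sample compression [24]. For related subsampling theorems, see [2, 6, 8].

**Lemma 13.** *Let $r$ be a large integer constant, and let $\zeta=1/r$, $K=r^{12}$ and $\eta=\zeta/(K+1)$. Let $(G,\pi)$ have $N$ vertices with $d(v)+\pi_v\le d^*$, where $d^*\ge1$. In $O(1)$ rounds one can compute a graph $H$ with maximum degree at most $3K$ and at most $(K+1)N$ vertices. A clustering of $H$ with conditional expected cost at most $\alpha\,\mathrm{opt}(H)+\eta|V(H)|$ yields, in $O(1)$ rounds, a clustering of $G$ with*
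$$\mathbb E\,\mathrm{cost}_\pi\le\alpha\,\mathrm{opt}_\pi(G)+O(\zeta Nd^*).$$

*Proof.* **Encoding bonuses.** Attach to each vertex $v$ a private clique of $\pi_v$ new vertices, all adjacent to $v$. A clustering $\mathcal C$ extends to the new graph with cost $\mathrm{cost}_\pi(\mathcal C)$: the clique joins $v$ if $v$ is a singleton, and otherwise forms its own cluster.

Conversely, if $v$ shares a cluster with an old vertex $w$, then each vertex of its clique has a disagreement with $v$ or with $w$. So the restriction to the old vertices has $\mathrm{cost}_\pi$ at most the cost in the new graph. If $d^*\le K$, this encoding proves the lemma.

**The sample.** Otherwise let $p=K/d^*$ and $\nu=pNK=p^2Nd^*$. Give each vertex a uniform color in $[r]$, and independently put it in $U$ with probability $p$. Let $U'$ consist of the vertices of $U$ that have at most $2K/r$ neighbors in $U$ of each color. Let $H$ encode $G[U']$ with bonuses $\pi'_v=\lfloor p\pi_v\rfloor$.

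Restricting an optimum shows that $\mathbb E\,\mathrm{opt}(H)\le p^2\mathrm{opt}_\pi(G)$. By Chernoff's bound, a sampled vertex misses $U'$ with probability at most $re^{-\Omega(K/r)}\le\zeta$, even given that one further vertex is sampled. Hence
$$\mathbb E[|E(G[U'])|+\pi'(U')]\ge p^2(|E|+\pi(V))-O(\zeta\nu).$$
The given clustering therefore yields a clustering $\mathcal C_0$ of $U'$ with
$$\mathbb E\,\mathrm{val}_{\pi'}(\mathcal C_0)\ge p^2\big(|E|+\pi(V)-\alpha\,\mathrm{opt}_\pi(G)\big)-O(\zeta\nu).\tag{5}$$

We make $\mathcal C_0$ dense without lowering its value. Clusters with more than $4K+1$ vertices have a negative sum of $\sigma$ and are dissolved. The others are processed on single machines.

**The lift.** Let $f_0$ label each singleton of $\mathcal C_0$ by $\bot$, and each other cluster by one of its vertices. For a labeling $f$ and a set $X$, put
$$w_X(f)=\sum_{uv\subseteq X:\ f(u)=f(v)\ne\bot}\sigma_{uv}+\sum_{v\in X:\ f(v)=\bot}p\pi_v .$$
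Then $w_{U'}(f_0)\ge\mathrm{val}_{\pi'}(\mathcal C_0)$. Let $\rho=r^{-9}$. For $i=1,\dots,r$, do the following.

1. Put each vertex of $U'$ whose color is not $i$ into $S_i$ independently with probability $\rho$.
2. Each $v\in V$ of color $i$ gives the label $\ell\ne\bot$ the score $\rho^{-1}\sum_{u\in S_i:\,f_{i-1}(u)=\ell}\sigma_{uv}$, and gives $\bot$ the score $p\pi_v$. It takes a label $f(v)$ of maximum score. Ties go to $\bot$, and then to the smallest label.
3. Obtain $f_i$ from $f_{i-1}$ by giving the vertices of $U'$ of color $i$ their new labels.

Output the label classes of $f$, with the vertices labeled $\bot$ as singletons. Each iteration consists of $O(1)$ aggregations over the vertices and edges.

A vertex picks $\ell\ne\bot$ only if it is adjacent to more than half of the members of $S_i$ labeled $\ell$. By double counting, at most $2d^*$ vertices of $V$, and at most $4K/r$ vertices of $U$, pick $\ell$ in one iteration. This has three consequences for labels other than $\bot$.

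- A class of $f$ has at most $2rd^*$ vertices, of which at most $4K$ are in $U$.
- A class of $f_i$ has at most $9K$ vertices.
- A vertex with $f_i$-label $\ell$ is within distance $i+2$ of the vertex $\ell$ in $G[U']$.

**The value on the sample is preserved.** Consider iteration $i$ and a vertex $v\in U'$ of color $i$. Among its pairs of equal color, at most $2K/r$ contributed positively before, and at most $4K/r$ contribute at all afterwards. These pairs lose $O(\zeta K)$.

The rest of the contribution of $v$ to $w_{U'}$, under any label, is the expected score of that label. Labels other than $\bot$ that appear on no neighbor of $v$ have nonpositive score and can be ignored. For each of the at most $2K$ others, Chernoff's bound shows that the score deviates by more than $\zeta K$ with probability $O(e^{-\Omega(\zeta^2\rho K)})=e^{-\Omega(r)}$.

So with probability at least $1-\zeta$, relabeling $v$ loses at most $2\zeta K$. It always loses $O(K)$. Summing over all vertices, and allowing $4K$ for each vertex of $U\setminus U'$, gives
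$$\mathbb E\,w_U(f)\ge\mathbb E\,w_{U'}(f_0)-O(\zeta\nu).\tag{6}$$

**The value transfers to $V$.** Fix the colors. A *description* $a$ consists of a set $T\subseteq V$ inducing maximum degree at most $2K$, and of labeled subsets $S_1,\dots,S_r$ of $T$, where $S_i$ avoids color $i$. Each label is a vertex within distance $r+1$ of its holder in $G[T]$.

Through step 2, a description determines a labeling $f_a$ of $V$ whose classes, other than $\bot$, have size at most $2rd^*$. Each $T$ has at most $A^{|T|}$ descriptions, where $\ln A=O(r^2\log K)$.

Our output has a description with $T\subseteq U$. Take the members of the sets $S_i$ whose label is not $\bot$, together with shortest paths in $G[U']$ to their labels. Then $\mathbb E|T|=O(r^2\rho pN)$.

Let $Z_a(U)$ be $w_U(f_a)$, except that only the first $4rK$ sampled vertices of each class other than $\bot$ are counted. For the actual description, $Z_a(U)=w_U(f)$.

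For a fixed $a$, let $m_a=\mathbb E\,Z_a(U)$. A class $C$ has $p|C|\le2rK$, so truncating it changes the expectation by at most $p^2|C|^2e^{-\Omega(K)}$. Hence
$$m_a\le p^2\mathrm{val}_\pi(f_a)+\zeta\nu.\tag{7}$$

Adding or removing one sampled vertex changes $Z_a$ by at most $c=8rK$. The increments of its Doob martingale thus have the form $(\mathbf 1_{v\in U}-p)\gamma_v$, where $|\gamma_v|\le c$ and $\gamma_v$ is determined by the earlier vertices. Put $t=\zeta^2/c$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E\,e^{t(Z_a-m_a)}\le e^{\zeta^4pN}.$$
The event $T\subseteq U$ has probability $p^{|T|}$, and conditioning on it multiplies this bound by at most $e^{tc|T|}$. With $\kappa=c+t^{-1}\ln(A/\zeta^4)$, it follows that
$$\mathbb E\sum_{a:\,T\subseteq U}e^{t(Z_a-m_a-\kappa|T|)}\le e^{\zeta^4pN}\sum_{T\subseteq V}(p\zeta^4)^{|T|}\le e^{2\zeta^4pN}.$$
The actual description is one term of this sum. By Jensen's inequality, it satisfies
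$$\mathbb E[Z_a-m_a]\le2\zeta^4pN/t+\kappa\,\mathbb E|T|=16\zeta\nu+O(r^7\rho\log K)\,\nu=O(\zeta\nu).$$
Combining this with (5), (6) and (7), and dividing by $p^2$, proves the lemma. ∎

### A.3 Proof of Theorem 5

Make isolated vertices singletons. Compute a clustering $\mathcal P$ with $\mathbb E\,\mathrm{cost}(\mathcal P)\le4\,\mathrm{opt}(G)$, which takes $O(1)$ rounds in Model 1 [7]. Apply Lemma 12.

Let $\mathrm{vol}=\sum_{v\in R}d(v)$, $\xi=\beta^4$ and $L=\xi^{-1/\xi}$. Draw $\omega\in[0,1)$ uniformly, and split $R$ into the classes
$$R_j=\{v\in R:L^{j-1+\omega}<d(v)\le L^{j+\omega}\}.$$

Refining a dense optimum of $(G[R],\pi)$ along these classes raises $\mathrm{cost}_\pi$ by at most the number of newly cut edges. If an edge $uv$ inside a cluster has $d(u)<\xi d(v)$, then this cluster has fewer than $2\xi d(v)$ members besides $v$. So there are at most $2\xi\,\mathrm{vol}$ such edges. Every other edge inside a cluster is cut with probability at most $\log_L(1/\xi)=\xi$. Writing $X$ for the number of edges between classes, we get
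$$\mathbb E\Big[X+\sum_j\mathrm{opt}_\pi(G[R_j])\Big]\le\mathrm{opt}_\pi(G[R])+3\xi\,\mathrm{vol}.$$

Apply Lemma 13 to each nonempty class, with $d^*=L^{j+\omega}$ and $\zeta\le\xi/L$. This defines the graphs $H_j$ and the constants $\Delta=3K$ and $\eta$. Since $\sum_j|R_j|L^{j+\omega}\le L\,\mathrm{vol}$, the lifted clusterings together satisfy
$$\mathbb E\,\mathrm{cost}_\pi\le\alpha\,\mathrm{opt}_\pi(G[R])+O(\xi\,\mathrm{vol}).$$

By Lemma 12(a), $\xi\,\mathrm{vol}\le4\beta\,\mathrm{cost}(\mathcal P)$. Parts (b) and (c), together with $F\ge0$ and $1\le\alpha\le2$, now give a clustering of $G$ with expected cost at most
$$\alpha\,\mathrm{opt}(G)+O(\beta)\,\mathbb E\,\mathrm{cost}(\mathcal P)\le(\alpha+O(\beta))\,\mathrm{opt}(G).$$
Taking $\beta$ to be a small multiple of $\varepsilon$ completes the proof. ∎
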